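# One-inclusion Hypergraph Density for Lists of Ordered Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the prediction of functions with linearly ordered labels when the learner may offer a list of $\ell$ guesses. We prove that the $\ell$-density of the one-inclusion hypergraph, and even the $\ell$-DS-dimension, is at most $O(\ell^6\log^2(2\ell))$ times the pseudo-dimension with $\ell$ thresholds per point. The bound does not depend on the number of labels. Hence, if this dimension is $d<\infty$ for a class of real-valued functions, the exact label of a target from the class can be placed in a list of size $\ell$ with mistake probability $\mathrm{poly}(\ell)\,d/n$ after $n-1$ examples. A factor linear in $\ell$ is unavoidable in the density bound. For $\ell=2$ we obtain the optimal factor $1$, together with a sharp version of Sauer's Lemma.

**Key words:** one-inclusion hypergraph, pseudo-dimension, list learning, mistake bound, interval minor

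## 1. Introduction

In the prediction model of Haussler, Littlestone, and Warmuth [8], a learner sees the values of an unknown function from a known class at $n-1$ random points and has to guess its value at one further point. The density of the one-inclusion graph, divided by $n$, controls the probability of a mistake. Rubinstein, Bartlett, and Rubinstein [16] carried this method over to multi-valued functions. Simon and Szörényi [17] then proved that the pseudo-dimension and the graph-dimension both bound the density. The number of labels does not enter their bounds, which therefore apply even to real-valued functions.

The learner may also be allowed a list of $\ell$ guesses, one of which must be correct. For this model the following is known:

- The $\ell$-DS-dimension characterizes learnability (Charikar and Pabbaraju [2]). It also bounds the $\ell$-density (Pabbaraju [14], building on Hanneke, Meng, Moran, and Shaeiri [6]).
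- With $k$ labels, the $\ell$-DS-dimension is at most $\mathrm{poly}(\ell)\log k$ times the $\ell$-Natarajan dimension [2, 6]. Some dependence on $k$ is necessary here, already for $\ell=1$ [1].
- For functions with values in $[0,1]$, Pabbaraju and Sarmasarkar [15] introduced shattering with $\ell$ thresholds per point and a margin $\gamma$. They showed that a finite dimension permits approximate list prediction. Their bounds contain powers of $\log(1/\gamma)$ and give nothing at $\gamma=0$.

These results leave open whether the pseudo-dimension bound of [17] extends to lists. Call the dimension with $\ell$ thresholds and no margin the *$\ell$-pseudo-dimension*, and denote it by $d$. We prove the following for every linearly ordered label set:

- The $\ell$-density and the $\ell$-DS-dimension are at most $C_\ell\, d$, where $C_\ell=O(\ell^6\log^2(2\ell))$ (Theorem 3.2). This gives the mistake bound $C_\ell\, d/n$ for targets from the class, also with infinitely many labels (Corollary 3.3).
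- The $2$-density is at most $d$, and the factor $1$ is optimal (Theorem 3.7).
- For all $\ell$ and $d$, the $\ell$-density can be as large as $\ell d/220$ (Section A).

The first result has a geometric form. Suppose that every axis-parallel line meeting a finite non-empty set $F\subseteq\mathbb R^n$ meets it in more than $\ell$ points. Then one can select at least $n/C_\ell$ coordinates, and cut each into $\ell+1$ intervals, so that the projection of $F$ meets every box of the resulting grid. In the plane, the Marcus–Tardos theorem [13] yields such a grid on both coordinates when the lines are long enough, but they may need $2^{\Omega(\sqrt\ell)}$ points [5]. The higher-dimensional version of Klazar and Marcus [11] requires at least of the order of $k^{n-1}$ points in $\{1,\dots,k\}^n$. Our statement gives up some coordinates, but it allows arbitrarily sparse sets and lines with only $\ell+1$ points.

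By Section A, the inequality produced by the recursion in [17] has no literal analogue for large $\ell$. We use a different method: a random process that finds few thresholds under which $F$ still has many distinct patterns.

## 2. Definitions, Notations, and Observations

Throughout, $Y$ is a linearly ordered set, $\ell\ge1$ is an integer, and $F\subseteq Y^n$ is finite and non-empty. We write $F|_I$ for the projection of $F$ onto a set $I$ of coordinates.

**Definition 2.1.** A *line* of $F$ in direction $i$ is a maximal subset of $F$ whose members agree outside coordinate $i$. The lines are the hyperedges of the one-inclusion hypergraph. We put
$$\mathrm{density}_\ell(F)=\frac1{|F|}\sum_{\text{lines }e}\max\{|e|-\ell,\,0\}.$$
We call $F$ an *$L$-pseudo-cube* if each of its lines, in each direction, has at least $L$ members.

For $\ell=1$, this is the density of the graph $G_F$ from [17].

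**Definition 2.2.** Let $I\subseteq\{1,\dots,n\}$.

1. $I$ is *$P_\ell$-shattered* if for each $i\in I$ there are disjoint intervals $J_{i,0},\dots,J_{i,\ell}\subseteq Y$ such that $F|_I$ meets $\prod_{i\in I}J_{i,\beta_i}$ for every $\beta\in\{0,\dots,\ell\}^I$.
2. $I$ is *$N_\ell$-shattered* if the same holds with one-point intervals.
3. $I$ is *$DS_\ell$-shattered* if $F|_I$ contains an $(\ell+1)$-pseudo-cube.
4. $I$ is *S-shattered* if it is $P_2$-shattered with intervals of the form $\{y<t_i\}$, $\{t_i\}$, $\{y>t_i\}$.

The largest sizes of such sets are the *$\ell$-pseudo-dimension* $\text{P-dim}_\ell(F)$, the *$\ell$-Natarajan dimension* $\text{N-dim}_\ell(F)$, the *$\ell$-DS-dimension* $\text{DS-dim}_\ell(F)$, and the *sign-dimension* $\text{S-dim}(F)$. For a class $\mathcal F\subseteq Y^X$, we take the supremum over all finite subsets of its restrictions to finitely many points.

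The intervals in item 1 can be enlarged to a partition of $Y$ by $\ell$ thresholds, so $\text{P-dim}_1$ is the usual pseudo-dimension. Item 4 combines the GP- and GP′-shattering of [9, 17]. Clearly $\text{S-dim}(F)\le\text{P-dim}_2(F)$.

A *quantization* $\kappa$ partitions $Y$ into intervals, called *cells*, separately for each coordinate. It replaces every label by a fixed representative of its cell. Preimages of intervals are intervals, and hence
$$\text{N-dim}_\ell(\kappa(F|_I))\le\text{P-dim}_\ell(\kappa(F|_I))\le\text{P-dim}_\ell(F).\tag{1}$$

We use three known facts. First, Sauer's Lemma for lists [2, 4] implies that, if $H\subseteq\{1,\dots,b\}^M$ and $\text{N-dim}_\ell(H)\le d$ with $1\le d\le M$, then
$$|H|\le\ell^M\sum_{i=0}^d\binom Mi\binom b{\ell+1}^i\le\ell^M\Big(\frac{eM}d\Big)^d\,b^{(\ell+1)d}.\tag{2}$$
Second, by [14, Theorem 1],
$$\mathrm{density}_\ell(F)\le\text{DS-dim}_\ell(F).\tag{3}$$
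Third, let $c$ be an integer, and suppose that every finite subset of the restriction of $\mathcal F$ to $n$ given points has $\ell$-density at most $c$. Then the one-inclusion strategy with lists of size $\ell$ errs in at most $c$ of the $n$ leave-one-out predictions, for every target in $\mathcal F$. This holds for infinite label sets too [6, 14]. Statements about random samples from infinite sets are made under the usual measurability conventions.

The direct list analogue of the graph-dimension cannot replace $\text{P-dim}_\ell$ in our results. It would use $\ell$ single labels and their complement in place of the $\ell+1$ intervals. For $\ell\ge2$ it is at most $\text{N-dim}_1$, and there are pseudo-cubes of every dimension with arbitrarily long lines and $\text{N-dim}_1=1$ (see [1, 12]).

## 3. Main Results

An $L$-pseudo-cube has at least $L^M$ patterns on any $M$ coordinates. Our main lemma shows that, on suitable coordinates, nearly this growth rate survives a quantization whose number of cells does not depend on $F$.

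The difficulty is that the labels on a line may be extremely close together, at a place that varies from line to line. We therefore let a random member of $F$ drift by releasing coordinates that were held fixed, and we take the thresholds from simulations of this drift. Conditional resampling is familiar from Haussler's packing argument [7]. The symmetry step is of the kind used in [8] and in geometric random sampling [3].

**Lemma 3.1.** *Let $F\subseteq Y^n$ be an $L$-pseudo-cube. Let $m,R,T$ be positive integers, let $M=mT$, and assume that $n\ge MRT$. Then there are a set $D$ of $M$ coordinates and a quantization $\kappa$ with at most $RT^2$ cells per coordinate such that*
$$|\kappa(F|_D)|\ \ge\ \Big(\frac1L+\frac2{R+1}+\frac{1+\ln T}T\Big)^{-M}.$$

**Proof.** Put the coordinates in a uniformly random order $\pi$. From fixed disjoint ranges of positions, cut out a *main block* $B=(x_1,\dots,x_M)$ and *side blocks* $B_{s,a}$ for $1\le s<T$ and $1\le a\le R$. Each block is a sequence of $M$ coordinates. For a block $C$, let $C^s$ be the sequence of its first $sm$ entries. The positions $(s-1)m<t\le sm$ of $B$ form *batch $s$*. Let $D$ be the unordered set of entries of $B$. Let $E_s$ be the set of coordinates in all blocks $B_{s',a}$ with $s'\ge s$. Thus
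$$E_1\supseteq E_2\supseteq\dots\supseteq E_T=\emptyset .$$

To *resample $f$ keeping $S$* means to draw a uniformly random member of $\{g\in F: g|_S=f|_S\}$, using fresh randomness. We define the following random members of $F$.

- *The main run.* Choose $h^1$ uniformly and independently of $\pi$. For $1\le j<T$, obtain $h^{j+1}$ by resampling $h^j$ keeping $E_{j+1}\cup B^j$.
- *The side run $(s,a)$.* Put $u^s_{s,a}=h^1$. For $s\le j<T$, obtain $u^{j+1}_{s,a}$ by resampling $u^j_{s,a}$ keeping $E_{j+1}\cup B^j_{s,a}$.

The main run has three immediate properties:

(i) Each $h^s$ is uniform on $F$ and independent of $\pi$, because resampling preserves the uniform distribution.

(ii) $h^s$ agrees with $h^1$ on $E_s$.

(iii) $h^T$ agrees with $h^s$ on $B^s$.

For each coordinate $x$, mark the labels that the vectors $u^j_{s,a}$ with $j>s$ have at $x$. There are at most $RT(T-1)/2$ marks. The cells of $\kappa$ at $x$ are the marked labels and the maximal intervals containing no mark. Their number is at most $RT(T-1)+1\le RT^2$.

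Put $p=1/L+2/(R+1)$. We claim that, for $s<j$ and every position $t$ in batch $j$,
$$\Pr\big[\,h^s\text{ and }h^j\text{ lie in the same cell at coordinate }x_t\,\big]\le p.\tag{4}$$
We first derive the lemma from (4).

Let $N$ be the largest value of $|\kappa(F|_D)|$ that occurs. Let $W$ consist of $h^1$, the side blocks, the side runs, and the set $D$. Then $W$ determines $\kappa$. Let $z=\kappa(h^T|_D)$, regarded as a function on the set $D$. Given $W$, it takes at most $N$ values. With entropy measured in natural units, this gives $H(z\mid W)\le\ln N$.

For a position $t$ in batch $s$, put
$$W_t=(W,\ x_1,\dots,x_{t-1},\ h^1,\dots,h^s).$$
Then $W_1$ carries the same information as $W$, and $W_{t+1}$ determines $(W_t,x_t)$. By telescoping and the symmetry of mutual information,
$$\ln N\ \ge\ \sum_{t=1}^M\big(H(z\mid W_t)-H(z\mid W_t,x_t)\big)=\sum_{t=1}^M\big(H(x_t\mid W_t)-H(x_t\mid W_t,z)\big).\tag{5}$$

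The side runs do not use the order of $B$. The vectors $h^1,\dots,h^s$ use it only through $B^{s-1}$, which is a prefix of $(x_1,\dots,x_{t-1})$. Given $W_t$, the coordinate $x_t$ is therefore uniform on $D_t=D\setminus\{x_1,\dots,x_{t-1}\}$. Hence
$$H(x_t\mid W_t)=\ln(M-t+1).$$

Let $A_t$ be the set of coordinates in $D_t$ at which $\kappa(h^s)$ agrees with $z$. This set is determined by $(W_t,z)$, and it contains $x_t$ by (iii). Hence
$$H(x_t\mid W_t,z)\le\mathbb E\ln|A_t|\le\ln\mathbb E|A_t|.$$
Among the positions $t,\dots,M$, a fraction of at most $1/(T-s+1)$ belongs to batch $s$. Consider a position $t'$ in a later batch $j$. By (iii), $h^T$ and $h^j$ agree at $x_{t'}$, so (4) gives $\Pr[x_{t'}\in A_t]\le p$. Thus
$$\frac{\mathbb E|A_t|}{M-t+1}\le p+\frac1{T-s+1}.$$
We insert these estimates into (5) and use the concavity of the logarithm:
$$\ln N\ \ge\ -m\sum_{s=1}^T\ln\Big(p+\frac1{T-s+1}\Big)\ \ge\ -M\ln\Big(p+\frac{1+\ln T}T\Big).$$
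This is the assertion of the lemma.

It remains to prove (4). Write $x=x_t$. Let $y$ be the label of $h^s$ at $x$, and let $y_0,y_1,\dots,y_R$ be the labels of $h^j,u^j_{s,1},\dots,u^j_{s,R}$ at $x$. There are two ways in which $y$ and $y_0$ can share a cell.

**Case 1: $y_0=y$.** Condition on $\pi$ and $h^1,\dots,h^{j-1}$. This fixes $x$ and $y$. Since $x\notin E_j\cup B^{j-1}$, the set from which $h^j$ is drawn is a union of lines in direction $x$. Each of these lines has at least $L$ members, at most one of which has label $y$ at $x$. So this case has probability at most $1/L$.

**Case 2: $y_0\ne y$.** We first show that $y_0,\dots,y_R$ are exchangeable given $y$.

Condition on $\pi$ and $h^1,\dots,h^s$. The first step of side run $(s,a)$ keeps a subset of $E_s$. By (ii), it has the same distribution as if the run had started from $h^s$. So the vectors $h^j,u^j_{s,1},\dots,u^j_{s,R}$ are conditionally independent, and one common rule generates each of them. The inputs of this rule are $h^s$, the sets $E_{s+1},\dots,E_T$, and the respective prefix
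$$B^{j-1},\ B^{j-1}_{s,1},\ \dots,\ B^{j-1}_{s,R}.$$
These prefixes occupy disjoint ranges of equal length in $\pi$. None of the ranges contains the position of $x$ or a position belonging to $E_{s+1}$. By (i), the prefixes are therefore exchangeable given $(h^s,x,E_{s+1},\dots,E_T)$. The same then holds for $y_0,\dots,y_R$, and this conditioning fixes $y$.

Now suppose that $y_0>y$ and that both labels lie in one cell. Then $(y,y_0]$ contains no mark. So $y_0$ is strictly smaller than every $y_a$ with $a\ge1$ that exceeds $y$. At most one of the $R+1$ labels can be the strictly smallest one above $y$. By exchangeability, this event has probability at most $1/(R+1)$. The same bound applies to $y_0<y$.

Adding the two cases gives (4). ∎

We now compare Lemma 3.1 with (2). Let
$$C_\ell=9600\,(\ell^2+\ell)^3\,\lceil\log_2(\ell^2+\ell)\rceil^2 .$$

**Theorem 3.2.** *Let $Y$ be linearly ordered.*

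*(a) Let $L>\ell$, $q=\lceil \ell L/(L-\ell)\rceil$, and $\lambda=\lceil\log_2q\rceil$. Every $L$-pseudo-cube $F\subseteq Y^n$ with $n\ge1$ satisfies*
$$n<9600\,q^3\lambda^2\cdot\text{P-dim}_\ell(F).$$

*(b) Every finite non-empty $F\subseteq Y^n$ satisfies*
$$\mathrm{density}_\ell(F)\ \le\ \text{DS-dim}_\ell(F)\ \le\ C_\ell\cdot\text{P-dim}_\ell(F).$$

**Proof.** (a) Let $d=\text{P-dim}_\ell(F)$. Since a line has more than $\ell$ members, $d\ge1$. Also $q\ge2$ and $\lambda\ge1$. Choose
$$R=8q,\qquad T=20q\lambda,\qquad m=3d.$$
Then $M=60q\lambda d$ and $MRT=9600q^3\lambda^2d$. Assume for contradiction that $n\ge MRT$, and let $H=\kappa(F|_D)$ be given by Lemma 3.1.

From $\ln q\le0.7\lambda$ and $\ln\lambda\le\lambda-1$ we get $\ln T\le2+1.7\lambda$. Hence $(1+\ln T)/T$ and $2/(R+1)$ are both at most $1/(4q)$. Moreover, $1/L\le1/\ell-1/q$. Therefore
$$|H|\ \ge\ \Big(\frac1\ell-\frac1{2q}\Big)^{-M}\ \ge\ \ell^Me^{\ell M/(2q)}=\ell^Me^{30\ell\lambda d}.$$

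On the other hand, $\text{N-dim}_\ell(H)\le d$ by (1). We have
$$\ln(eM/d)=1+\ln(3T)\le7\lambda,\qquad \ln(RT^2)\le6.1+4.1\lambda\le11\lambda .$$
Since $\ell+1\le2\ell$, inequality (2) with $b=RT^2$ yields
$$|H|\le\ell^Me^{7\lambda d+22\ell\lambda d}\le\ell^Me^{29\ell\lambda d}.$$
This is a contradiction.

(b) The first inequality is (3). For the second, apply (a) with $L=\ell+1$ to a pseudo-cube contained in a projection of $F$. Here $q=\ell^2+\ell$, and the $\ell$-pseudo-dimension of the pseudo-cube is at most that of $F$. ∎

Longer lines improve the factor. For $L=2\ell$, part (a) gives $O(\ell^3\log^2(2\ell))$.

**Corollary 3.3.** *Let $Y$ be linearly ordered, and let $\mathcal F\subseteq Y^X$.*

*(a) If $d=\text{P-dim}_\ell(\mathcal F)<\infty$, then the one-inclusion strategy with lists of size $\ell$ has mistake probability at most $C_\ell\, d/n$, for every distribution on $X$ and every target in $\mathcal F$. Moreover, $\mathcal F$ is $\ell$-list PAC learnable in the realizable setting, with error $\varepsilon$ and confidence $1-\delta$, from $O\big((C_\ell\, d+\log(1/\delta))/\varepsilon\big)$ examples.*

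*(b) All quantizations of $\mathcal F$ are $\ell$-list learnable if and only if $\text{P-dim}_\ell(\mathcal F)<\infty$.*

**Proof.** (a) By Theorem 3.2 and the third fact of Section 2, at most $C_\ell\, d$ of the $n$ leave-one-out predictions are wrong. Averaging over the choice of the test point gives the mistake bound. The sample size follows from the bound $O\big((\text{DS-dim}_\ell(\mathcal F)+\log(1/\delta))/\varepsilon\big)$ of [14].

(b) Sufficiency follows from (a) and (1). Now let the dimension be infinite. Subsets of shattered sets are shattered, so there are pairwise disjoint $P_\ell$-shattered sets of unbounded size. Choose a quantization that has the witnessing intervals among its cells. The quantized class contains products of $(\ell+1)$-element sets in every dimension. Its $\ell$-DS-dimension is infinite, so it is not $\ell$-list learnable [2]. ∎

There is also a version with a margin. Following [15], a set of points is *$(\gamma,\ell)$-fat-shattered* by a real-valued class if it is $P_\ell$-shattered with intervals, chosen separately for each point, of the form
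$$(-\infty,c_1-\gamma],\quad[c_1+\gamma,c_2-\gamma],\quad\dots,\quad[c_\ell+\gamma,\infty).$$
At the price of doubling the list size, we get a mistake bound at the same scale $\gamma$ that does not depend on the range of the functions.

**Corollary 3.4.** *Let $\gamma>0$, and suppose that $\mathcal F\subseteq\mathbb R^X$ does not $(\gamma,\ell)$-fat-shatter more than $d$ points. Then there is a strategy with lists of size $2\ell$ such that, for every distribution on $X$ and every target in $\mathcal F$, the list contains a value within $\gamma$ of the true label with probability at least $1-C_{2\ell}\,d/n$.*

**Proof.** Consider the integer-valued class of the functions $\lfloor f/(2\gamma)\rfloor$. Suppose that it $P_{2\ell}$-shatters a set of points. At each of these points, let $t_1<\dots<t_{2\ell}$ be the least elements of all intervals but the lowest, and put $c_j=2\gamma t_{2j-1}+\gamma$. Keeping every second interval, starting with the lowest, shows that $\mathcal F$ $(\gamma,\ell)$-fat-shatters the set at the levels $c_j$. So the rounded class has $2\ell$-pseudo-dimension at most $d$. Apply Corollary 3.3 to it, and output $2\gamma t+\gamma$ for each predicted integer $t$. ∎

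We turn to the sharp bound for $\ell=2$. Since $F$ is finite, we may assume that $Y=\{1,\dots,k\}$ with $k\ge\ell$. Let $V$ be an $\ell$-dimensional space of real functions on $Y$. A *$V$-stress* on $I$ is a function $\mu:Y^I\to\mathbb R$ whose restriction to every axis-parallel line is orthogonal to $V$. Equivalently, $\mu\in(V^\perp)^{\otimes I}$. The name is borrowed from bipartite rigidity [10].

The next lemma combines the spanning lemma of [6] with the dimension count of [14]. Those papers take $V$ to be the polynomials of degree less than $\ell$. We need another space and therefore give a proof.

**Lemma 3.5.** *Suppose that no projection $F|_I$ with $|I|>d$ contains the support of a non-zero $V$-stress. Then*
$$\mathrm{density}_\ell(F)\le d\qquad\text{and}\qquad|F|\le\sum_{i=0}^d\binom ni(k-\ell)^i\ell^{\,n-i}.$$

**Proof.** Extend a basis of $V$ to a basis of $\mathbb R^Y$. A *monomial* is a product $f\mapsto\prod_i\varphi_i(f_i)$ of basis functions. Its *active* coordinates are those with $\varphi_i\notin V$.

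We claim that the monomials with at most $d$ active coordinates span $\mathbb R^F$. Otherwise, some non-zero $\mu\in\mathbb R^F$ is orthogonal to all of them. The set of all monomials spans $\mathbb R^F$, so some monomial is not orthogonal to $\mu$. Choose one, say $\prod_i\varphi_i$, whose set $I$ of active coordinates has minimum size. Then $|I|>d$. Define
$$\mu'(y)=\sum_{f\in F:\ f|_I=y}\mu(f)\prod_{i\notin I}\varphi_i(f_i)\qquad(y\in Y^I).$$
This function is non-zero and supported in $F|_I$. By minimality, it is orthogonal to every monomial on $I$ that has an inactive coordinate. Hence it is a $V$-stress, contrary to the assumption.

Counting the spanning monomials gives the bound on $|F|$. Now select a basis of $\mathbb R^F$ among them. A monomial in which $i$ is inactive agrees with some member of $V$ on each line $e$ in direction $i$. The functions with this property form a space of dimension at most $\sum_e\min\{|e|,\ell\}$, where $e$ ranges over the lines in direction $i$. So $i$ is active in at least $\sum_e\max\{|e|-\ell,0\}$ basis elements. Each of the $|F|$ basis elements has at most $d$ active coordinates, and summing over $i$ gives the density bound. ∎

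We choose $V$ so that a maximum principle becomes available. Take $\theta>1$ so large that $\eta=1/(\theta+\theta^{-1})$ satisfies $(1+2\eta)^n<2$.

**Lemma 3.6.** *Let $V$ be spanned by $y\mapsto\theta^y$ and $y\mapsto\theta^{-y}$, and let $I\subseteq\{1,\dots,n\}$. The support of every non-zero $V$-stress $\mu$ on $I$ S-shatters $I$.*

**Proof.** We extend functions on $Y$ by zero to $\mathbb Z$. Put
$$G(u)=-\frac{\theta^u-\theta^{-u}}{\eta\,(\theta-\theta^{-1})}.$$
Then $G(0)=0$, $G(1)=-1/\eta$, and $G(u)=\eta\,(G(u-1)+G(u+1))$. Define operators on functions of one variable by
$$(K^+c)(t)=\sum_{y>t}G(y-t)c(y),\qquad (K^-c)(t)=-\sum_{y<t}G(y-t)c(y),\qquad K^0c=c,$$
$$(\Delta c)(t)=c(t)-\eta\,\big(c(t-1)+c(t+1)\big).$$
The three properties of $G$ give $\Delta K^+=K^0$. For every $t$, the function $y\mapsto G(y-t)$ belongs to $V$. Hence $K^+c=K^-c$ for $c\in V^\perp$. In particular, $K^+c$ then vanishes outside $Y$.

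Let $\psi=(K^+)^{\otimes I}\mu$, which is a finitely supported function on $\mathbb Z^I$. For $\sigma\in\{-,0,+\}^I$ let $J=\{i:\sigma_i=0\}$, and let $\Delta_J$ denote the application of $\Delta$ in all coordinates of $J$. The identities above give
$$\Big(\bigotimes_{i\in I}K^{\sigma_i}\Big)\mu=\Delta_J\psi .\tag{6}$$
The case $J=I$ shows that $\psi\ne0$. Choose $t\in\mathbb Z^I$ maximizing $|\psi|$. For every $J$,
$$|(\Delta_J\psi)(t)-\psi(t)|\le\big((1+2\eta)^{|J|}-1\big)|\psi(t)|<|\psi(t)|.$$
So the right-hand side of (6) is non-zero at $t$. The left-hand side at $t$ involves only values $\mu(y)$ for which $y_i-t_i$ has sign $\sigma_i$ for all $i\in I$. Thus the support of $\mu$ realizes every sign pattern around $t$. The pattern $\sigma=0$ shows that $t\in Y^I$. ∎

Lemmas 3.5 and 3.6 together give our last result.

**Theorem 3.7.** *Let $k\ge2$, let $F\subseteq\{1,\dots,k\}^n$ be non-empty, and let $d=\text{S-dim}(F)$. Then*
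$$\mathrm{density}_2(F)\le d\le\text{P-dim}_2(F)\qquad\text{and}\qquad|F|\le\sum_{i=0}^d\binom ni(k-2)^i\,2^{n-i}.$$

Both bounds are sharp. Let $k\ge3$. The vectors with at most $d$ entries larger than $2$ attain the bound on $|F|$. The set $\{1,\dots,k\}^d$ has $2$-density $d(1-2/k)$, which tends to $d$. In both examples, the sign-dimension and the $2$-pseudo-dimension equal $d$.

Theorem 3.7 also yields a grid without any loss of coordinates. If $|F|$ exceeds twice the total number of lines of $F$, then $\mathrm{density}_2(F)>n-1$, so all $n$ coordinates are S-shattered.

Two questions remain open. For $\ell\ge3$ and $n\ge3$, we do not know whether sufficiently long lines force all $n$ coordinates to be $P_\ell$-shattered, with a length that is independent of $k$. We have also not determined the optimal factor in the density bound of Theorem 3.2. It lies between $\Omega(\ell)$ and $O(\ell^6\log^2(2\ell))$.

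## A. List Size and Density

For all $\ell,d\ge1$, we construct a set with $\ell$-pseudo-dimension $d$ and $\ell$-density at least $\ell d/220$. As in [5], grids are destroyed by random deletions.

Let $w=\lceil\ell/2\rceil$ and $Y=\{1,\dots,3w\}$. Let $\Gamma\subseteq Y^2$ be the union of the graphs of $11$ independent uniformly random permutations of $Y$. For fixed $w$-element sets $S,S'\subseteq Y$, one permutation misses $S\times S'$ with probability at most $(2/3)^w$. There are at most $64^w$ such pairs, and $64\cdot(2/3)^{11}<1$. So we can fix a set $\Gamma$ that meets all these products and has at most $11$ points in each row and column. Put
$$n=1+\lfloor w/22\rfloor,\qquad F=\{f\in Y^n:\ (f_i,f_j)\notin\Gamma\text{ for all }i<j\}.$$
This set has the following properties:

- At any coordinate, the other entries exclude at most $11(n-1)\le w/2$ labels. So $F$ is non-empty, and every line $e$ has at least $5w/2\ge5\ell/4$ members. Hence $|e|-\ell\ge|e|/5$, and $\mathrm{density}_\ell(F)\ge n/5\ge\ell/220$.
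- Among $\ell+1\ge2w$ disjoint non-empty intervals of $Y$, at least $w$ are single labels. So every grid with $\ell+1$ such intervals in each of two coordinates has a box consisting of one point of $\Gamma$. The projection of $F$ misses this box. Since lines have more than $\ell$ members, $\text{P-dim}_\ell(F)=1$.

Both the $\ell$-density and the $\ell$-pseudo-dimension are additive under Cartesian products. The product of $d$ copies of $F$ is therefore the required set.
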